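\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{defin}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}

\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\U{\mathcal{U}}
\def\I{\mathcal{I}}
\def\mer{\hfill $\circ$}

\begin{document}

\title{Strong iISS of locally Lipschitz impulsive systems\\ extends to errors in the impulse times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability of an impulsive system is usually established over a prescribed family of impulse-time sequences. This paper treats the departure from that family as a further input. We consider time-varying systems whose maps are locally Lipschitz in the state and whose jump map is Lipschitz in time, with bounds uniform in time. For these, strong integral input-to-state stability (iISS) over any nonempty family implies one global estimate valid for \emph{every} impulse-time sequence. The estimate is scaled by a function of a timing energy, which counts missed and spurious impulses and sums a system-dependent gain of the displacements of the others. For classes with linearly bounded overshoot and jumps, and with prescribed growth of the Lipschitz and time constants, a series test determines exactly which gains serve the whole class. Time-invariant polynomial systems with an exponential strong iISS estimate all tolerate a nonincreasing bound $\Delta_k$ on the displacement of the $k$th impulse if and only if $\Delta_k$ is not bounded below by any sequence $\exp(-B^k)$. The extension fails for weak iISS.
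\end{abstract}

\section{Introduction}

An impulsive system follows a differential equation except at isolated instants, when a static map resets its state \cite{lak}. Whether it is stable depends on when the resets take place. Stability is therefore stated uniformly over a family $\cS$ of impulse-time sequences, such as one periodic sequence or a dwell-time class. It is called weak if the guaranteed decay is a function of elapsed time, and strong if every impulse also counts toward the decay.

Input-to-state stability (ISS) \cite{son89} and integral ISS (iISS) \cite{son98} bound the effect of an input by its amplitude and by its energy, respectively. Extending \cite{asw,hm18}, Haimovich, Mancilla-Aguilar and Cardone \cite{hmc} proved that strong iISS over $\cS$ amounts to two simpler properties: strong global uniform asymptotic stability under zero input (0-GUAS), and uniformly bounded states under inputs of bounded energy (UBEBS). In their formulation an input is a pair $w=(u,\sigma)$, where $\sigma$ is the impulse-time sequence. The two components play unequal roles. The signal $u$ is arbitrary and is paid for by its energy, whereas $\sigma$ must belong to $\cS$ exactly. Real impulses come early or late, get lost, or fire spuriously. This raises the question of whether $\sigma$ can also be arbitrary and paid for by an energy, and of what that energy must be.

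Lyapunov conditions such as those in \cite{hlt,dm,mhf} certify whole classes of sequences, and perturbed impulse times are studied by such means in \cite{fb}. These results need a Lyapunov function with suitable rates. For well-posed time-invariant hybrid systems, asymptotic stability alone gives robustness to small perturbations, either in a semiglobal practical sense or with a state-dependent margin \cite{gst}; delayed jumps are treated in \cite{as}. Closest in spirit to the present work is Angeli's theorem that a time-invariant discrete-time system is iISS as soon as it is globally asymptotically stable under zero input \cite{ang}. Applied to the period map, it yields an additive error bound for input-free time-invariant systems with a periodic nominal sequence. On the negative side, integrable or exponentially decaying additive disturbances can destroy global stability \cite{sk,th}, and weak stability is not robust to the input $u$ \cite{nonrob}. We are not aware of a global estimate in the impulse times that follows from stability over a general family, nor of an exact description of the tolerable errors.

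This paper shows that, under uniform local Lipschitz conditions, strong iISS over any nonempty $\cS$ implies an estimate valid for all impulse-time sequences (Theorem~\ref{thm:main}). No Lyapunov function, dwell time or stability margin is assumed. Timing errors of finite energy enlarge the constants but leave no residual error. As in \cite{ang}, the gain that defines the energy depends on the system and may have to be very steep at zero. We give an explicit sufficient test for it (Theorem~\ref{thm:test}), and show that the test is exact for classes with linearly bounded overshoot and jumps (Theorem~\ref{thm:sharp}). For exponentially stable polynomial systems the threshold is doubly exponential (Theorem~\ref{thm:poly}). For instance, a cubic system that reaches the origin after three periodic impulses has unbounded solutions if its $k$th impulse is displaced by $\exp(-2^k)$. Strong ISS extends to timing errors as well, whereas weak iISS does not.

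\textbf{Notation.} $\N=\{1,2,\dots\}$, $|\cdot|$ is the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about $0\in\R^n$. $\Ki$ is the set of increasing homeomorphisms of $\R_{\ge0}$. A function $\beta$ is in $\KL$ if $\beta(\cdot,s)\in\Ki$ for each $s$ and $\beta(r,\cdot)$ decreases to zero for each $r$. We write $a_+=\max\{a,0\}$ and, for $\rho\in\Ki$, $\bar\rho=\min\{1,\rho\}$. The letter $J$ denotes a bounded interval $(s,t]$ with $s\ge0$.

\section{Problem Statement}

\subsection{Impulsive systems}

As in \cite{hmc}, we study
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\sigma,\\
x(t)&=x(t^-)+g(t,x(t^-),u(t)), && t\in\sigma,
\end{align}
\end{subequations}
with $x(t)\in\R^n$. The signal $u$ lies in the set $\U$ of measurable, locally bounded maps $\R_{\ge0}\to\R^m$. The sequence $\sigma$ lies in the set $\I$ of subsets of $\R_{>0}$ that have finitely many points in each bounded interval. We assume that $f(t,\xi,u(t))$ is measurable in $t$ for all $\xi$ and all $u\in\U$. Solutions are right-continuous, start from $x(t_0)=x_0$ with $t_0\ge0$, and jump at the points of $\sigma\cap(t_0,\infty)$. Under the conditions of Section~\ref{sec:main}, they are unique and can be continued for as long as they remain bounded.

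Let $\theta$ be Lebesgue measure plus a unit mass at each point of $\sigma$, so that
\[
\theta(s,t]=t-s+\#\big(\sigma\cap(s,t]\big).
\]

\subsection{Stability definitions}

For $w=(u,\sigma)$ and $\rho_1,\rho_2\in\Ki$, set
\begin{align*}
\|w\|&=\int_0^\infty\rho_1(|u(s)|)\,ds+\sum_{\tau\in\sigma}\rho_2(|u(\tau)|),\\
\|w\|_\infty&=\max\Big\{\operatorname*{ess\,sup}_{s\ge0}|u(s)|,\ \sup_{\tau\in\sigma}|u(\tau)|\Big\}.
\end{align*}
Let $u_J$ equal $u$ on $J$ and zero elsewhere, and let $w_J=(u_J,\sigma)$.

\begin{defin}\label{def:stab}
Let $\emptyset\ne\cS\subset\I$. Each property below holds \emph{over} $\cS$ if its inequality holds for all $\sigma\in\cS$, all solutions and all $t\ge t_0$, with fixed $\beta\in\KL$, $\alpha,\gamma,\chi,\rho_1,\rho_2\in\Ki$ and $b\ge0$. System \eqref{eq:sys} is
\begin{enumerate}[a)]
\item strongly iISS if
\begin{equation}\label{eq:iiss}
|x(t)|\le\beta\big(|x_0|,\theta(t_0,t]\big)+\gamma\big(\|w_{(t_0,t]}\|\big);
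\end{equation}
\item strongly ISS if \eqref{eq:iiss} holds with $\|\cdot\|_\infty$ in place of $\|\cdot\|$;
\item strongly 0-GUAS if \eqref{eq:iiss} holds for $u=0$;
\item 0-GUS (globally uniformly stable under zero input) if $|x(t)|\le\chi(|x_0|)$ for $u=0$;
\item UBEBS if $\alpha(|x(t)|)\le|x_0|+\|w_{(t_0,t]}\|+b$.
\end{enumerate}
\end{defin}

Weak iISS has $t-t_0$ in place of $\theta(t_0,t]$. In \cite{hmc}, strong iISS is written as $\alpha(|x(t)|)\le\beta(\cdot,\cdot)+\|w_{(t_0,t]}\|$. This is equivalent to \eqref{eq:iiss} because $\phi(r+s)\le\phi(2r)+\phi(2s)$ for $\phi\in\Ki$.

\subsection{Timing errors}

A \emph{matching} of $\sigma$ with $\sigma^*$ is an increasing bijection $\psi$ from a subset $D\subset\sigma$ onto a subset of $\sigma^*$. The points of $\sigma\setminus D$ are spurious impulses, those of $\sigma^*\setminus\psi(D)$ are missed impulses, and $|\psi(\tau)-\tau|$ is the displacement of the pair $(\tau,\psi(\tau))$. Given $\rho\in\Ki$, the cost of the matching is
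\[
\#(\sigma\setminus D)+\#(\sigma^*\setminus\psi(D))+\sum_{\tau\in D}\rho(|\psi(\tau)-\tau|).
\]
For linear $\rho$, this is the cost used by Victor and Purpura to compare spike trains \cite{vp}.

\begin{defin}
The \emph{timing energy} $d_\rho(\sigma)$ is the infimum of the costs of all matchings of $\sigma$ with members of $\cS$. For $c>0$ and an interval $J$, let
\begin{align*}
\cS_c&=\{\sigma\in\I: d_\rho(\sigma)<c\},\\
d_\rho(\sigma;J)&=\inf\{d_\rho(\sigma'):\sigma'\in\I,\ \sigma'\cap J=\sigma\cap J\}.
\end{align*}
We call $\rho$ a \emph{timing gain} if \eqref{eq:sys} is strongly iISS over $\cS_c$ for every $c>0$.
\end{defin}

The number $d_\rho(\sigma;J)$ is finite for every $\sigma\in\I$ and is zero for $\sigma\in\cS$. Note that $c$ need not be small.

\section{Strong iISS with Respect to the Impulse Times}

\subsection{Main results}\label{sec:main}

\begin{defin}\label{def:reg}
The pair $(f,g)$ is \emph{regular} if there are $\nu\in\Ki$ and a continuous nondecreasing $\ell:\R_{\ge0}\to[1,\infty)$ such that the following hold for $h\in\{f,g\}$, $t,t',R\ge0$, $\xi,\xi'\in B_R$ and $\mu\in\R^m$, where $\nu_\mu=\nu(|\mu|)$:
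\begin{enumerate}[i)]
\item $|h(t,0,\mu)|\le\nu_\mu$;
\item $|h(t,\xi,\mu)-h(t,\xi',\mu)|\le\ell(R)(1+\nu_\mu)|\xi-\xi'|$;
\item $|g(t,\xi,\mu)-g(t',\xi,\mu)|\le[R\ell(R)(1+\nu_\mu)+\nu_\mu]\,|t-t'|$;
\item $h(t,\xi,\mu)\to h(t,\xi,0)$ as $\mu\to0$, uniformly in $t\ge0$ and $\xi\in B_R$.
\end{enumerate}
\end{defin}

The flow map need not be continuous in time. Time-invariant locally Lipschitz maps that vanish at $(0,0)$ are regular. Indeed, if $L(R)\ge1$ is a continuous nondecreasing Lipschitz bound on $\{|\xi|,|\mu|\le R\}$, take $\ell(R)=L(R+1)$ and $\nu(s)=sL(s)$.

For a regular pair we also fix $\Gamma\in\Ki$ with $\Gamma(r)\ge r$ and
\begin{equation}\label{eq:Gamma}
|\xi+g(t,\xi,\mu)|\le\Gamma(|\xi|)(1+\nu_\mu)+\nu_\mu .
\end{equation}
The choice $\Gamma(r)=r+r\ell(r)$ is always possible. Regular maps belong to the class $\mathcal{AL}$ of \cite{hmc}, so the following result applies.

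\begin{fact}[{\cite[Thm.~3.1]{hmc}; see also \cite[Thm.~3.1]{hm20}}]\label{fact:hmc}
If $(f,g)$ is regular, then \eqref{eq:sys} is strongly iISS over a family if and only if it is strongly 0-GUAS and UBEBS over that family.
\end{fact}

\begin{teo}\label{thm:main}
Let $(f,g)$ be regular and $\emptyset\neq\cS\subset\I$. The following are equivalent.
\begin{enumerate}[a)]
\item System \eqref{eq:sys} is strongly 0-GUAS and UBEBS over $\cS$.
\item System \eqref{eq:sys} is strongly iISS over $\cS$.
\item A timing gain exists.
\item There are $\beta\in\KL$, $\gamma,\rho,\rho_1,\rho_2\in\Ki$ and a continuous nondecreasing $\kappa:\R_{\ge0}\to[1,\infty)$ such that
\begin{equation}\label{eq:main}
|x(t)|\le\kappa\big(d_\rho(\sigma;J)\big)\Big[\beta\big(|x_0|,\theta(J)\big)+\gamma\big(\|w_J\|\big)\Big]
\end{equation}
for every $w=(u,\sigma)\in\U\times\I$, every solution and every $t\ge t_0$, where $J=(t_0,t]$.
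\end{enumerate}
\end{teo}

Since \eqref{eq:main} holds for each $\sigma\in\I$, it does not matter how the errors are generated. They may be random or depend on the state.

A timing gain can be read off the nominal estimate. Let \eqref{eq:iiss} hold over $\cS$, so that $\beta(r,0)\ge r$. For $r>0$, choose $T(r)\ge1$ with $\beta(r,T(r))\le r/4$, and define
\begin{align}
P(r)&=\beta(r,0)+r,\qquad \Phi(r)=\Gamma(P(r)),\notag\\
\delta(r)&=\Big(\frac{r}{2P(r)}\Big)^{2}e^{-64\,\ell(P(r))\,T(r)}.\label{eq:delta}
\end{align}
Then $\Phi\in\Ki$ and $\Phi(r)\ge2r$. For $k\in\Z$, let $R_k=\Phi^k(1)$, where $\Phi^k$ is the $k$th iterate. For $k\ge0$, let $\delta_k=\min_{|j|\le k}\delta(R_j)$.

\begin{teo}\label{thm:test}
Let $(f,g)$ be regular, let \eqref{eq:sys} be strongly iISS over $\cS$, and let $\rho\in\Ki$.
\begin{enumerate}[a)]
\item $\rho$ is a timing gain if and only if \eqref{eq:sys} is 0-GUS and UBEBS over every $\cS_c$.
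\item $\rho$ is a timing gain whenever
\begin{equation}\label{eq:series}
\sum_{k\ge0}\rho(\delta_k)=\infty .
\end{equation}
\end{enumerate}
\end{teo}

By item a), every $\rho$ is a timing gain if the system is also 0-GUS and UBEBS over $\I$. In general the choice is restricted, as the next result shows.

Given continuous nondecreasing $\ell,\Theta:\R_{\ge0}\to[1,\infty)$, let $\cC(\ell,\Theta)$ consist of all systems, each with its nominal family $\cS$, for which the following holds with some $C\ge1$. The pair $(f,g)$ is regular with $C\ell$ in place of $\ell$, \eqref{eq:Gamma} holds with $\Gamma(r)=Cr$, and \eqref{eq:iiss} holds over $\cS$ with
\[
\beta(r,s)=Cr\exp\Big(-\frac{s}{C\,\Theta(Cr)}\Big).
\]
Thus $\ell$ is the growth of the Lipschitz constant and $\Theta$ that of the time constant. The case $\Theta=1$ is exponential decay.

\begin{teo}\label{thm:sharp}
Let $\Lambda=\ell\Theta$. A function $\rho\in\Ki$ is a timing gain for every member of $\cC(\ell,\Theta)$ if and only if
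\begin{equation}\label{eq:sharp}
\sum_{k\ge0}\rho\big(e^{-a\Lambda(2^k)}\big)=\infty\qquad\text{for every }a>0 .
\end{equation}
If \eqref{eq:sharp} fails, then a planar input-free member with $\cS=\{\N\}$ has an unbounded solution for some $\sigma$ with $d_\rho(\sigma)<\infty$.
\end{teo}

\begin{remark}
Every $\rho$ passes the test if $\Lambda$ is bounded, and no $\rho$ passes it for all $\Lambda$. For each $p>0$, the gain $\rho(s)=s^p$ passes it if and only if $\liminf_{r\to\infty}\Lambda(r)/\log\log r=0$. Indeed, if $\Lambda(2^k)\ge\epsilon\log k$ for all large $k$, the series converges for large $a$. If instead $\Lambda(2^k)\le\epsilon\log k$ for some $k$, its $k$th partial sum is at least $k^{1-ap\epsilon}$.\mer
\end{remark}

Finally, let $\cP$ consist of the systems whose maps are time-invariant polynomials in $(\xi,\mu)$ vanishing at $(0,0)$, each with one infinite nominal sequence $\sigma^*=\{\tau_k^*\}_{k\ge1}$ over which \eqref{eq:iiss} holds with $\beta(r,s)=Cre^{-s/C}$ for some $C\ge1$.

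\begin{teo}\label{thm:poly}
The class $\cP$ has the following properties.
\begin{enumerate}[a)]
\item $\rho\in\Ki$ is a timing gain for every member if and only if $\sum_{k\ge1}\rho(\exp(-2^k))=\infty$.
\item Let $\Delta_1\ge\Delta_2\ge\dots>0$. Every member is strongly iISS over the family of all $\{\tau_k\}_{k\ge1}\in\I$ with $|\tau_k-\tau_k^*|\le\Delta_k$ if and only if there is no $B\ge2$ such that $\Delta_k\ge\exp(-B^k)$ for all $k$.
\item Let a member have $f(\cdot,0)$ of degree at most $p+1$, with $p\ge1$. There is $b>0$ such that, for all small $\Delta$, zero-input solutions converge to $0$ whenever $\sup_k|\tau_k-\tau_k^*|\le\Delta$ and $|x_0|\le b(\log(1/\Delta))^{1/p}$. For $p=2$, the order of this radius cannot be improved.
\end{enumerate}
\end{teo}

For example, a gain equal to $1/\log\log(1/s)$ near zero serves all of $\cP$, but its square does not.

\subsection{Intermediate results}

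In this subsection, $(f,g)$ is regular and $\rho\in\Ki$ and $c>0$ are fixed. Impulses may be arbitrarily frequent, so a small displacement can carry many of them across a given instant. An actual and a nominal solution therefore cannot be compared at equal times. We compare them after equal numbers of jumps.

\begin{defin}
Let $J=(s,t]$ and $\sigma\cap J=\{\tau_1<\dots<\tau_N\}$, with $N\ge0$. A \emph{$\delta$-copy} of $J$ consists of $\sigma^*\in\cS$ and $0\le s^*\le t^*$ such that $\sigma^*\cap(s^*,t^*]$ has exactly $N$ points $\tau_1^*<\dots<\tau_N^*$, and $|s^*-s|$, $|t^*-t|$ and all $|\tau_i^*-\tau_i|$ are at most $\delta$.
\end{defin}

\begin{lema}\label{lem:count}
Let $\sigma\in\cS_c$. If $J_1,\dots,J_K$ are pairwise disjoint and $J_i$ has no $\epsilon_i$-copy, then $\sum_i\bar\rho(\epsilon_i)\le4c$.

Moreover, if $\sigma\in\I$ has a matching with a member of $\cS$ with no unmatched point and all displacements at most $\delta$, then every interval has a $\delta$-copy.
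\end{lema}
\begin{IEEEproof}
Fix a matching $\psi$ of $\sigma$ with some $\sigma^*\in\cS$. Consider $J=(s,t]$ whose impulses $\tau_1,\dots,\tau_N$ are all matched, and put $\tau_i^*=\psi(\tau_i)$. We attach points of $\sigma^*$ to $J$ as follows. If $N=0$, attach those in $J$. If $N\ge1$, let $a$ be the predecessor of $\tau_1^*$ in $\sigma^*\cup\{0\}$, let $b$ be the successor of $\tau_N^*$ in $\sigma^*\cup\{\infty\}$, and attach those in $[a,b]$.

We claim that $J$ has a $\delta$-copy if all attached points are matched with displacement at most $\delta$.

Let $N=0$. The partners of the attached points lie outside $J$, so $\sigma^*$ has no point in $(s+\delta,t-\delta]$. This interval gives a copy if $t-s>2\delta$. Otherwise take $s^*=t^*=(s+t)/2$.

Let $N\ge1$. Since $\psi$ is increasing, $\sigma^*\cap(a,b)=\{\tau_1^*,\dots,\tau_N^*\}$. If $a>0$, its partner is at most $s$, and if $b<\infty$, its partner exceeds $t$. Hence $a\le s+\delta$ and $b>t-\delta$. Also $\tau_1^*>s-\delta$ and $\tau_N^*\le t+\delta$. Therefore $s^*=\max\{a,s-\delta\}$ and $t^*=\max\{\tau_N^*,t-\delta\}$ give a copy. This proves the claim and the second assertion.

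Now let $\psi$ have cost less than $c$. By the claim, each $J_i$ either contains an unmatched point of $\sigma$, or has an attached point that is unmatched or displaced by more than $\epsilon_i$. That point contributes at least $\bar\rho(\epsilon_i)$ to the cost. A point of $\sigma$ lies in at most one $J_i$. A point of $\sigma^*$ is attached to at most four of them: one with $N=0$, one for which it lies in $[\tau_1^*,\tau_N^*]$, one for which it is $a$, and one for which it is $b$. Summing over $i$ gives the first assertion.
\end{IEEEproof}

Given a solution $x$ and a $\delta$-copy of $J$, set $u^*(\tau_i^*)=u(\tau_i)$ for $1\le i\le N$ and $u^*=u_J$ elsewhere. The \emph{nominal solution} $x^*$ is the solution with input $(u^*,\sigma^*)$ and $x^*(s^*)=x(s)$. On $(s^*,t^*]$, this input has energy at most $\|w_J\|$ and amplitude at most $\|w_J\|_\infty$. Moreover,
\begin{equation}\label{eq:len}
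t^*-s^*+N\ge\theta(J)-2\delta .
\end{equation}
The next estimate is proved in the Appendix.

\begin{lema}\label{lem:comp}
Let $J=(s,t]$ have a $\delta$-copy with $\delta\le1$. Suppose that $|x|\le R$ on $[s,t)$, that $|x^*|\le R$ on $[s^*,t^*]$, and that $\int_J(1+\nu(|u|))^2d\theta\le Q$ with $Q\ge1$. Then
\begin{equation}\label{eq:comp}
|x(t)-x^*(t^*)|\le\bar R\sqrt\delta\,e^{4\ell(R)Q},
\end{equation}
where $\bar R=R$ if $u_J=0$ and $\bar R=\max\{R,1\}$ otherwise.
\end{lema}

In the next two lemmas, \eqref{eq:iiss} holds over $\cS$. Enlarging $\rho_1$ and $\rho_2$ does not affect $\beta$ or $\gamma$, so we assume that $\rho_1,\rho_2\ge\nu^2$. Put $r_*=\max\{1,4\gamma(1)\}$.

We call $(s,t]$ an \emph{$r$-window} of a solution $x$ if $|x(s)|\le r$ and $t$ is the first time after $s$ at which
\[
|x(t)|\ge P(r)\quad\text{or}\quad\theta(s,t]\ge T(r)+1 .
\]
This time exists by right-continuity, and $\theta(s,t]\le T(r)+2$. The window \emph{fails} if $|x(t)|>r$. A window that does not fail has $\theta(s,t]\ge T(r)+1$.

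\begin{lema}\label{lem:window}
Let $J=(s,t]$ be an $r$-window with a $\delta(r)$-copy. If $u=0$, then $|x(t)|\le3r/4$. If $r\ge r_*$ and $\|w_J\|\le1$, then $|x(t)|\le r$.
\end{lema}
\begin{IEEEproof}
In both cases $\gamma(\|w_J\|)\le r/4$, so \eqref{eq:iiss} gives $|x^*|\le\beta(r,0)+r/4$ on $[s^*,t^*]$. Also
\[
\int_J(1+\nu(|u|))^2d\theta\le2\theta(J)+2\|w_J\|\le8T(r).
\]
Lemma~\ref{lem:comp} with $R=\bar R=P(r)$, together with \eqref{eq:delta}, yields $|x(t)-x^*(t^*)|\le r/2$. Hence $|x(t)|<P(r)$, and so $\theta(J)\ge T(r)+1$. Since $\delta(r)\le1/2$, \eqref{eq:len} and \eqref{eq:iiss} give $|x^*(t^*)|\le r/4+\gamma(\|w_J\|)$. Both assertions follow.
\end{IEEEproof}

The key step is that a solution must spend input energy or timing energy each time it climbs the scale $R_k$.

\begin{lema}\label{lem:ladder}
Let $\sigma\in\cS_c$, $|x_0|\le R_k$ and $\|w\|\le E$. Assume that $u=0$ or $R_k\ge r_*$. Let $q,K\in\N$ satisfy $2^{q-1}\ge1+2\sqrt E$ and
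\begin{equation}\label{eq:budget}
\sum_{i=0}^{K-1}\bar\rho\big(\delta(R_{k+iq})\big)>E+4c .
\end{equation}
Then $|x(t)|\le R_{k+Kq}$ for all $t\ge t_0$.
\end{lema}
\begin{IEEEproof}
Let $(s,t]$ be an $R_j$-window with $j\ge k$. Then $|x|<P(R_j)$ on $[s,t)$. At impulse times $\nu(|u|)\le\sqrt E$, and either $u=0$ or $R_j\ge1$. Hence \eqref{eq:Gamma} gives
\begin{equation}\label{eq:step}
|x|\le(1+2\sqrt E)\,\Phi(R_j)\le R_{j+q}\quad\text{on }[s,t].
\end{equation}

Starting from $t_0$ with $j=k$, form consecutive $R_j$-windows. Keep $j$ after a window that does not fail, and replace it by $j+q$ after one that does. This is possible by \eqref{eq:step}.

Suppose that $K$ windows fail. Their indices are $k,k+q,\dots,k+(K-1)q$. By Lemma~\ref{lem:window}, a failing $R_j$-window $J$ has $\|w_J\|>1$ or has no $\delta(R_j)$-copy. There are at most $E$ windows of the first kind, so they contribute at most $E$ to the sum in \eqref{eq:budget}. By Lemma~\ref{lem:count}, the others contribute at most $4c$. This contradicts \eqref{eq:budget}.

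Thus fewer than $K$ windows fail. All others have $\theta(J)\ge2$, and $\theta$ is finite on bounded intervals, so the windows cover $(t_0,\infty)$. The result follows from \eqref{eq:step}.
\end{IEEEproof}

Once solutions are stable, their decay survives under any $\rho$.

\begin{lema}\label{lem:attr}
Let \eqref{eq:sys} be strongly ISS over $\cS$. Suppose that for some $\chi\in\Ki$, all solutions with $\sigma\in\cS_c$ satisfy
\begin{equation}\label{eq:ugs}
|x(t)|\le\chi\big(\max\{|x_0|,\|w\|_\infty\}\big)\quad\forall t\ge t_0 .
\end{equation}
Then \eqref{eq:sys} is strongly ISS over $\cS_c$.
\end{lema}
\begin{IEEEproof}
Let $\beta,\gamma$ describe strong ISS over $\cS$, and fix $r,\epsilon>0$. Choose $T\ge0$ with $\beta(\chi(r),T)\le\epsilon/2$. Put $R=\beta(\chi(r),0)+\gamma(r)$ and $Q=(T+2)(1+\nu(r))^2$. Choose $\delta\in(0,1/2]$ with $\max\{R,1\}\sqrt\delta\,e^{4\ell(R)Q}\le\epsilon/2$.

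Let $\sigma\in\cS_c$, $|x_0|\le r$ and $\|w\|_\infty\le r$. Divide $(t_0,\infty)$ into consecutive intervals with $T+1\le\theta(J)\le T+2$. By Lemma~\ref{lem:count}, one of the first $K=\lfloor4c/\bar\rho(\delta)\rfloor+1$ has a $\delta$-copy. At its right endpoint, $|x|\le\epsilon+\gamma(\|w\|_\infty)$ by \eqref{eq:len} and Lemma~\ref{lem:comp}. Applying \eqref{eq:ugs} from that time gives
\[
|x(t)|\le\chi(2\epsilon)+\tilde\gamma(\|w\|_\infty)\quad\text{if }\theta(t_0,t]\ge K(T+2),
\]
where $\tilde\gamma(s)=\chi(2\gamma(s)+2s)$. If instead $\|w\|_\infty>r$, then \eqref{eq:ugs} gives $|x(t)|\le\tilde\gamma(\|w\|_\infty)$ for all $t\ge t_0$.

Let $\omega(r,s)$ be the supremum of $(|x(t)|-\tilde\gamma(\|w\|_\infty))_+$ over all solutions and times with $\sigma\in\cS_c$, $|x_0|\le r$ and $\theta(t_0,t]\ge s$. It is nondecreasing in $r$, nonincreasing in $s$, at most $\chi(r)$, and tends to zero as $s\to\infty$. Such a function has a $\KL$ majorant by the following standard argument. Choose $s_j\uparrow\infty$ with $\omega(j,s_j)\le1/j$, and a positive continuous $\phi$ decreasing to zero with $\phi(s_{j+1})\ge1/j$. For $r>0$ and $s\ge s_{\lceil r\rceil}$ we have $\omega(r,s)\le\phi(s)$. Hence $\omega(r,s)\le C(r)\phi(s)$ for some positive continuous nondecreasing $C$, and $\omega(r,s)\le\sqrt{\chi(r)C(r)\phi(s)}$. By causality, $w$ may be replaced by $w_{(t_0,t]}$.
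\end{IEEEproof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:test}}

We will use repeatedly that a divergent series of positive nonincreasing terms diverges along every arithmetic progression of indices.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:test}]
a) Necessity follows from Fact~\ref{fact:hmc}. For sufficiency, apply Lemma~\ref{lem:attr} to the system with maps $f(t,\xi,0)$ and $g(t,\xi,0)$. This shows that \eqref{eq:sys} is strongly 0-GUAS over $\cS_c$. Fact~\ref{fact:hmc}, applied to $\cS_c$, then gives strong iISS.

b) Fix $c>0$. By \eqref{eq:series}, $\sum_k\bar\rho(\delta_k)=\infty$. Since $\delta_k$ is nonincreasing and $\delta(R_j)\ge\delta_{|j|}$, for all $k$, $q$ and $E$ some $K$ satisfies \eqref{eq:budget}.

By Lemma~\ref{lem:ladder} and causality, the supremum $C(r)$ of $|x(t)|$ over $\sigma\in\cS_c$ and $|x_0|+\|w_{(t_0,t]}\|\le r$ is finite for every $r$. Choose $\alpha\in\Ki$ with $\alpha^{-1}(r+1)\ge C(r)$. This gives UBEBS over $\cS_c$ with $b=1$.

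Now let $u=0$, $E=0$ and $q=1$. Given $j\le0$, choose $k<j$ with $\sum_{i=k}^{j-1}\bar\rho(\delta_{|i|})>4c$. By Lemma~\ref{lem:ladder}, $|x_0|\le R_k$ implies $|x(t)|\le R_j$. Since $R_j\to0$ as $j\to-\infty$, the supremum of $|x(t)|$ over $\sigma\in\cS_c$ and $|x_0|\le r$ tends to zero with $r$. It is also finite and nondecreasing, so it has a $\Ki$ majorant. This gives 0-GUS over $\cS_c$, and a) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The equivalence a)$\Leftrightarrow$b) is Fact~\ref{fact:hmc}. The implication d)$\Rightarrow$b) holds because $d_\rho(\sigma;J)=0$ for $\sigma\in\cS$.

b)$\Rightarrow$c) The function
\begin{equation}\label{eq:rho}
\rho(s)=s+\sum_{j\ge0}\frac{\min\{1,s/\delta_j\}}{(j+1)(j+2)}
\end{equation}
is in $\Ki$ and satisfies $\rho(\delta_k)\ge1/(k+1)$. Apply Theorem~\ref{thm:test}.

c)$\Rightarrow$d) For $j\in\N$, let \eqref{eq:iiss} hold over $\cS_j$ with $\beta_j$, $\gamma_j$, $\rho_{1j}$ and $\rho_{2j}$. For any sequence $\phi_j\in\Ki$, the series $\sum_j2^{-j}\phi_j/\phi_j(j)$ converges locally uniformly to a $\Ki$ function, and each $\phi_j$ is at most a constant multiple of the sum. Apply this to the $\rho_{1j}$ and to the $\rho_{2j}$ to obtain $\rho_1$ and $\rho_2$, and absorb the constants into $\gamma_j$. Then apply it to the $\gamma_j$ to obtain $\gamma$. Likewise,
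\[
\beta(r,s)=\sum_{j}2^{-j}\beta_j(r,s)/\beta_j(j,0)
\]
is in $\KL$. Thus $\beta_j\le\kappa_j\beta$ and $\gamma_j\le\kappa_j\gamma$ for some constants $\kappa_j\ge1$. Choose $\kappa$ continuous and nondecreasing with $\kappa(d)\ge\kappa_{\lfloor d\rfloor+1}$.

If $d=d_\rho(\sigma;J)$, then some $\sigma'\in\cS_{\lfloor d\rfloor+1}$ agrees with $\sigma$ on $J$. It produces the same solution on $[t_0,t]$ and the same $\theta(J)$ and $\|w_J\|$. This gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{IEEEproof}[Sufficiency]
For a member with constant $C$, take $T(r)=C\Theta(Cr)\log(4C)$. Then $P(r)=(C+1)r$ and $R_k=A^k$, where $A=C(C+1)$. The function $\delta$ is nonincreasing. Since $\Lambda\ge1$, there is $a>0$ with $\delta(r)\ge e^{-a\Lambda(Ar)}$ for all $r$. If $q\in\N$ and $2^q\ge A$, then $\delta_k\ge\exp(-a\Lambda(2^{q(k+1)}))$. Hence \eqref{eq:sharp} implies \eqref{eq:series}.
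\end{IEEEproof}

For necessity, small timing errors will carry the state across an invariant ray. The example is in the spirit of those given for additive disturbances in \cite{sk,th}.

\begin{IEEEproof}[Necessity]
Let the series in \eqref{eq:sharp} converge for some $a$, which we may take to be at least $2$. Put $\Delta_k=e^{-a\Lambda(2^k)}\le1/4$ and $\epsilon=1/(2a+6)$. For $r>0$, let
\[
\lambda(r)=\int_{r/2}^r\frac{\ell(s)\,ds}{s\log2},\qquad
\eta(r)=\int_{r/2}^r\frac{ds}{s\,\Theta(s)\log2}.
\]
Then $\ell(r/2)\le\lambda(r)\le\ell(r)$ and $1/\Theta(r)\le\eta(r)\le1/\Theta(r/2)$. Moreover, $r|\lambda'(r)|\le2\ell(r)$ and $r|\eta'(r)|\le2$.

In polar coordinates $(r,\varphi)$, define the flow by
\[
\dot\varphi=\lambda(r)\operatorname{dist}(\varphi,2\pi\Z),\qquad
\dot r=r\big(\dot\varphi-\epsilon\,\eta(r)\big).
\]
Let an impulse at time $t$ rotate the state by the angle $\sin2\pi t$. By the bounds above, these maps are regular with a constant multiple of $\ell$, and \eqref{eq:Gamma} holds with $\Gamma(r)=r$.

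For $\sigma=\N$ the impulses have no effect. The ray $\varphi\in2\pi\Z$ is invariant, so $\varphi$ increases by at most $2\pi$. With $r_0=|x_0|$, it follows that $r(t)\le e^{2\pi}r_0$, and then that
\[
r(t)\le e^{2\pi}r_0\exp\big(-\epsilon(t-t_0)/\Theta(e^{2\pi}r_0)\big).
\]
Since $\theta(t_0,t]\le2(t-t_0)+1$, the system belongs to $\cC(\ell,\Theta)$.

We now delay some impulses so as to obtain times $t_k$ with
\begin{equation}\label{eq:ind1}
r(t_k)\ge2^{k+4},\qquad\varphi(t_k)\in[\Delta_k,1]\pmod{2\pi}.
\end{equation}
For $k=0$, take $t_0=0$ and choose $x_0$ accordingly. Given $t_k$, let $t'$ be the time at which $\varphi$ reaches $2\pi-\Delta_{k+1}$. It is finite because $\lambda\ge1$. Delay the first impulse after $t'$ by $\Delta_{k+1}$, and call its new time $t_{k+1}$. Then $t_{k+1}\le t'+2$, and
\[
\int_{t_k}^{t'}\lambda(r)\,dt\le2\log\frac{\pi}{\Delta_{k+1}}\le(2a+4)\Lambda(2^{k+1}).
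\]
As long as $r\ge2^{k+2}$, we have $\eta(r)\le\lambda(r)/\Lambda(2^{k+1})$. Also $\eta\le1$ always. Hence the integral of $\epsilon\eta(r)$ from $t_k$ is at most $\epsilon(2a+4+2)=1$ up to time $t_{k+1}$, as long as $r\ge2^{k+2}$. This gives $r\ge r(t_k)/e>2^{k+2}$, so the condition on $r$ persists up to $t_{k+1}$.

The angle has increased by at least $2\pi-2$, so $r(t_{k+1})\ge e^{2\pi-3}r(t_k)\ge2r(t_k)$. The delayed impulse finds $\varphi\in[2\pi-\Delta_{k+1},2\pi)$ and adds $\sin2\pi\Delta_{k+1}\in[4\Delta_{k+1},1]$. This proves \eqref{eq:ind1} for $k+1$. The solution is unbounded, while $d_\rho(\sigma)\le\sum_k\rho(\Delta_k)<\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:poly}}

The preceding example reads the timing error from a time-varying jump map. A time-invariant system can measure it with an oscillator. For $B\ge2$ and $M=2B$, consider
\begin{equation}\label{eq:cubic}
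\begin{gathered}
\dot x_1=-x_1x_2^2,\qquad \dot x_2=x_1^2x_2,\\
\dot x_3=\pi x_4,\qquad \dot x_4=-\pi x_3,\\
x\mapsto(Mx_2,\ x_3,\ 0,\ x_2)\quad\text{at each impulse.}
\end{gathered}
\end{equation}

\begin{lema}\label{lem:cubic}
System \eqref{eq:cubic} with $\sigma^*=\N$ belongs to $\cP$. Let $y>0$ and $\tau_k=k+(-1)^k\Delta_k$, where
\begin{equation}\label{eq:cond}
M^2\exp(-y^2B^{2k}/2)\le\Delta_k\le1/4\quad\forall k\ge1 .
\end{equation}
Then the solution with impulse times $\tau_k$ and $x(\tau_1)=yB\,(M,1,0,1)$ satisfies $|x(\tau_k)|\ge yB^k$ for all $k$.
\end{lema}
\begin{IEEEproof}
The flow preserves $|x|$, and an impulse multiplies it by at most $M+1$. Let $\sigma=\N$. After the first impulse $x_3=0$, so $x_3=0$ just before every later one. The second impulse thus sets $x_2=0$, the flow keeps it there, and the third sets $x=0$. Three impulses have occurred once $\theta(t_0,t]\ge5$. Hence $|x(t)|\le(M+1)^2e^{5-\theta(t_0,t]}|x_0|$.

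For the displaced sequence, we show by induction that $x(\tau_k)=(My_k,z_k,0,y_k)$ with
\[
|y_k|\ge yB^k,\qquad\Delta_k|y_k|/M\le|z_k|\le|y_k| .
\]
This holds for $k=1$. Assume it for $k$, and let $h=\tau_{k+1}-\tau_k$. Then $|h-1|=\Delta_k+\Delta_{k+1}\le1/2$, so $h\ge1/2$ and $|\sin\pi h|\ge2\Delta_{k+1}$.

Along the flow, $r=(x_1^2+x_2^2)^{1/2}$ is a constant in $[M|y_k|,2M|y_k|]$, and $\frac{d}{dt}\log|x_2/x_1|=r^2$. By \eqref{eq:cond}, at time $\tau_{k+1}^-$ we have
\[
|x_2/x_1|\ge\Delta_kM^{-2}e^{r^2/2}\ge1 .
\]
Hence $y_{k+1}=x_2(\tau_{k+1}^-)$ satisfies $B|y_k|\le|y_{k+1}|\le2M|y_k|$. Finally $z_{k+1}=y_k\sin\pi h$, and therefore
\[
\frac{\Delta_{k+1}|y_{k+1}|}{M}\le2\Delta_{k+1}|y_k|\le|z_{k+1}|\le|y_{k+1}| .
\]
This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poly}]
Take a member of $\cP$. Apply \eqref{eq:iiss} at $t=\tau_1^*$ with an input supported at that instant, and let $t_0\uparrow\tau_1^*$. This gives
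\begin{equation}\label{eq:lin}
|\xi+g(\xi,\mu)|\le C|\xi|+\gamma(\rho_2(|\mu|)).
\end{equation}
After enlarging $\nu$, the member therefore lies in $\cC(\ell,1)$ with $\ell(r)=(1+r)^p$ for some $p$.

a) For each $a>0$ there is $q\in\N$ with $a(1+2^k)^p\le2^{qk}$ for all $k\ge1$. Divergence of the series in a) thus implies \eqref{eq:sharp}. Conversely, $\Delta_k=\exp(-B^k)$ satisfies \eqref{eq:cond} for large $y$. If the series in a) converges, Lemma~\ref{lem:cubic} with $B=2$ gives an unbounded solution with finite timing energy.

b) If $\Delta_k\ge\exp(-B^k)$ for all $k$, Lemma~\ref{lem:cubic} gives an unbounded solution with the admissible displacements $\exp(-B^k)$.

Suppose that no such $B$ exists. For each $i\in\N$, taking $B=2^{2^i}$ gives an index $k_i$ with $\Delta_{k_i}<\exp(-2^{j_i})$, where $j_i=2^ik_i$. In particular $\Delta_k\to0$. Let $\phi_i$ be continuous and nondecreasing, equal to $0$ on $[0,\Delta_{k_i}]$ and to $1$ on $[\exp(-2^{j_i}),\infty)$. Then
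\[
\rho(s)=\sum_{i\ge1}\frac{\phi_i(s)}{j_i}+\sum_{k\ge1}2^{-k}(s-\Delta_k)_+
\]
is in $\Ki$. Since $\sum_{j\ge1}\phi_i(\exp(-2^j))\ge j_i$ for each $i$, it is a timing gain by a). Since $\sum_k\phi_i(\Delta_k)\le k_i$, we have $\sum_k\rho(\Delta_k)\le1+\Delta_1$. The family in b) is thus contained in $\cS_c$ for $c=2+\Delta_1$.

c) By \eqref{eq:lin}, the polynomial $g(\cdot,0)$ is linear. Hence the zero-input system lies in $\cC(\ell,1)$ with $\ell(r)=(1+r)^p$ for the given $p$, and $\delta(r)\ge\exp(-a(1+r)^p)$ for some $a>0$. For suitable $b$ and small $\Delta$, this gives $\Delta\le\delta(r)$ for all $0<r\le b(\log(1/\Delta))^{1/p}$. By Lemma~\ref{lem:count}, every interval has a $\Delta$-copy. Applying Lemma~\ref{lem:window} with $r$, $3r/4$, $(3/4)^2r,\dots$ proves convergence. For optimality, take $B=2$, $\Delta_k=\Delta\le1/4$ and $y^2=\frac12\log(16/\Delta)$ in Lemma~\ref{lem:cubic}.
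\end{IEEEproof}

\subsection{Strong ISS and weak iISS}

The same argument applies when the input is measured by its amplitude.

\begin{teo}\label{thm:iss}
Let $(f,g)$ be regular and let \eqref{eq:sys} be strongly ISS over $\cS$. Then there is $\rho\in\Ki$ such that \eqref{eq:sys} is strongly ISS over $\cS_c$ for every $c>0$.
\end{teo}
\begin{IEEEproof}
Define $P$ and $T$ from the ISS estimate as before. Put $U(r)=\gamma^{-1}(r/4)$ and $v(r)=\nu(U(r))$, and redefine
\[
\Phi(r)=\Gamma(P(r))(1+v(r))+v(r).
\]
Redefine $\delta(r)\in(0,1/2]$ so that the right-hand side of \eqref{eq:comp} is at most $r/2$ for $R=P(r)$, $\bar R=\max\{R,1\}$ and $Q=(T(r)+2)(1+v(r))^2$. Define $R_k$ and $\delta_k$ from these functions, and $\rho$ by \eqref{eq:rho}.

If $\|w\|_\infty\le U(r)$, then the input term of the nominal estimate is at most $r/4$. The proof of Lemma~\ref{lem:window} then shows that an $r$-window with a $\delta(r)$-copy does not fail. By \eqref{eq:Gamma}, $|x|\le\Phi(r)$ on every $r$-window. The proof of Lemma~\ref{lem:ladder} therefore applies, with $E=0$ and $q=1$, whenever $|x_0|\le R_k$ and $\|w\|_\infty\le U(R_k)$. As in the proof of Theorem~\ref{thm:test}, the resulting bound on $|x|$ is finite for each $k$ and tends to zero as $k\to-\infty$. This gives \eqref{eq:ugs}, and Lemma~\ref{lem:attr} completes the proof.
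\end{IEEEproof}

A family $\cS$ is uniformly incrementally bounded if the number of impulses in an interval is bounded by a function of the length of the interval. Over such a family, weak and strong iISS coincide \cite[Prop.~2.3]{hm20}, so weak iISS already implies \eqref{eq:main} for regular systems. For general families it does not.

\begin{prop}\label{prop:weak}
There are a planar input-free system, regular with constant $\ell$, and a sequence $\sigma^*$ with the following properties. The system is weakly iISS over $\cS=\{\sigma^*\}$ with exponential decay, but it is not 0-GUS over $\cS_c$ for any $\rho\in\Ki$ and any $c>0$.
\end{prop}
\begin{IEEEproof}
Let $H(0)=0$ and $H(\xi)=|\xi|\,(\xi_1,2\xi_2)/|(\xi_1,2\xi_2)|$ for $\xi\ne0$. This map is globally Lipschitz, preserves the norm and doubles $\xi_2/\xi_1$. Let $\phi$ be smooth and $1$-periodic, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,3/4]$. Take $f=0$ and
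\[
\xi+g(t,\xi)=\phi(t)\,(4\xi_2,\ \xi_2\sin2\pi t)+(1-\phi(t))H(\xi).
\]
Let $\sigma^*$ consist of each $k\in\N$ together with $k$ points of $[k+1/2,k+3/4]$. An impulse at an integer maps $\xi$ to $(4\xi_2,0)$. This point is fixed by $H$ and is mapped to zero at the next integer. Thus $|x(t)|\le4e^{2-(t-t_0)}|x_0|$.

Now delay the impulse at an integer $k\ge2$ by $2^{-k}$. If $\xi_2\neq0$, it produces a state with $|x_1|=4|\xi_2|$ and $|x_2/x_1|\ge2^{-k}$. After the next $k$ impulses, $|x_2|\ge|x_1|$, and hence $|x_2|\ge2|\xi_2|$. Doing this for $k=k_0,\dots,k_0+K-1$ multiplies $|x_2|$ by at least $2^K$, at a cost of at most $K\rho(2^{-k_0})$. For each $K$, this cost is less than $c$ when $k_0$ is large.
\end{IEEEproof}

Had the exponential decay in this example been strong, every $\rho$ would have been a timing gain by Theorem~\ref{thm:sharp}.

\section{Conclusions}

For regular time-varying impulsive systems, strong 0-GUAS and UBEBS over a nominal family imply an iISS estimate in which both $u$ and the impulse times are arbitrary. Weak iISS does not have this consequence. The gains that measure timing errors were determined exactly for the classes $\cC(\ell,\Theta)$ and for time-invariant polynomial systems with an exponential estimate. They can be extremely steep, so tolerance of jitter with finite $p$-norm is an additional property that exponential stability does not provide. We have not determined whether the test \eqref{eq:series} is sharp under superlinear overshoot, nor how far regularity, which is stronger than the hypotheses of \cite{hmc}, can be relaxed.

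\appendix

\subsection{Proof of Lemma~\ref{lem:comp}}

Write $L=\ell(R)$ and $v(\tau)=1+\nu(|u_J(\tau)|)$. Since $v\ge1$, we have $\int_Jv\,d\theta\le Q$ and $N\le Q$. By Definition~\ref{def:reg}, for $\xi\in B_R$ and $\mu=u_J(\tau)$, both $|f(\cdot,\xi,\mu)|$ and the Lipschitz constant of $g(\cdot,\xi,\mu)$ are at most $2\bar RLv(\tau)$.

Put $\tau_0=s$, $\tau_{N+1}=t$, $\tau_0^*=s^*$ and $\tau_{N+1}^*=t^*$. For $0\le i\le N$, let $A_i=[\tau_i,\tau_{i+1})$ and $A_i^*=[\tau_i^*,\tau_{i+1}^*)$. Their symmetric difference $D_i$ has measure at most $2\delta$. By the Cauchy--Schwarz inequality,
\[
\int_{D_i}v\,d\tau\le2\delta+\sqrt{2\delta Q}\le4\sqrt{\delta Q}.
\]

Let $y$ be the continuous function that equals $x(\tau_i)$ up to time $\tau_i$, equals $x$ on $A_i$, and is constant afterwards. Define $y^*$ in the same way from $x^*$ and $A_i^*$. Almost everywhere, $|\dot y-\dot y^*|$ is at most $Lv|y-y^*|$ on $A_i\cap A_i^*$, at most $2\bar RLv$ on $D_i$, and zero elsewhere. By Gronwall's inequality, the $i$th pair of flows turns a discrepancy $e$ between the two solutions into one of at most
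\[
\big(e+8\bar RL\sqrt{\delta Q}\big)\exp\Big(L\int_{A_i}v\,d\tau\Big).
\]
The jumps at $\tau_i$ and $\tau_i^*$ use the same input value. They turn a discrepancy $e$ into one of at most
\[
e\,\exp(Lv(\tau_i))+2\bar RLv(\tau_i)\delta .
\]

The initial discrepancy is zero. The exponential factors have product at most $\exp(LQ)$. Since $N+1\le2Q$, the additive terms have sum at most
\[
16\bar RLQ^{3/2}\sqrt\delta+2\bar RLQ\delta\le18\bar R(LQ)^{3/2}\sqrt\delta .
\]
Finally, $18z^{3/2}\le\exp(3z)$ for $z\ge1$, which gives \eqref{eq:comp}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{lak} V.~Lakshmikantham, D.~D. Bainov, and P.~S. Simeonov, \emph{Theory of Impulsive Differential Equations}. World Scientific, 1989.

\bibitem{son89} E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.

\bibitem{son98} E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Syst. Control Lett.}, vol.~34, 1998.

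\bibitem{asw} D.~Angeli, E.~D. Sontag, and Y.~Wang, ``Further equivalences and semiglobal versions of integral input to state stability,'' \emph{Dynamics and Control}, vol.~10, 2000.

\bibitem{hm18} H.~Haimovich and J.~L. Mancilla-Aguilar, ``A characterization of integral ISS for switched and time-varying systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{hmc} H.~Haimovich, J.~L. Mancilla-Aguilar, and P.~Cardone, ``A characterization of strong iISS for time-varying impulsive systems,'' arXiv:1907.11673, 2019.

\bibitem{hlt} J.~P. Hespanha, D.~Liberzon, and A.~R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{dm} S.~Dashkovskiy and A.~Mironchenko, ``Input-to-state stability of nonlinear impulsive systems,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.

\bibitem{mhf} J.~L. Mancilla-Aguilar, H.~Haimovich, and P.~Feketa, ``Uniform stability of nonlinear time-varying impulsive systems with eventually uniformly bounded impulse frequency,'' arXiv:1912.04343, 2019.

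\bibitem{fb} P.~Feketa and N.~Bajcinca, ``On robustness of impulsive stabilization,'' \emph{Automatica}, vol.~104, 2019.

\bibitem{gst} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton Univ. Press, 2012.

\bibitem{as} B.~Alt{\i}n and R.~G. Sanfelice, ``Hybrid systems with delayed jumps: Asymptotic stability via robustness and Lyapunov conditions,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

\bibitem{ang} D.~Angeli, ``Intrinsic robustness of global asymptotic stability,'' \emph{Syst. Control Lett.}, vol.~38, 1999.

\bibitem{sk} E.~D. Sontag and M.~Krichman, ``An example of a GAS system which can be destabilized by an integrable perturbation,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{th} A.~R. Teel and J.~Hespanha, ``Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

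\bibitem{nonrob} H.~Haimovich and J.~L. Mancilla-Aguilar, ``Nonrobustness of asymptotic stability of impulsive systems with inputs,'' \emph{Automatica}, 2020, arXiv:1910.07610.

\bibitem{vp} J.~D. Victor and K.~P. Purpura, ``Metric-space analysis of spike trains: Theory, algorithms and application,'' \emph{Network: Comput. Neural Syst.}, vol.~8, 1997.

\bibitem{hm20} H.~Haimovich and J.~L. Mancilla-Aguilar, ``Strong ISS implies strong iISS for time-varying impulsive systems,'' \emph{Automatica}, 2020, arXiv:1909.00858.

\end{thebibliography}
\end{document}
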